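# The Price of Binning in Poisson Sensing with Finite-Rank Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutný and Krause (2021) capture events of a Poisson process by sensing regions and counting events in bins. They leave open how the binning affects regret, and call this the *refinement problem*. We determine the effect of the number of bins for kernels of finite rank $m$ and regions of equal cost, when the learner may split each sensed region into any $K$ measurable bins.

Fix $K\ge2$ and a kernel whose span contains the constants. For the hardest action set, the asymptotic coefficient of $\sqrt T$ in the minimax regret is given by a design problem over partitions, up to universal additive and multiplicative constants.

We also solve the worst case over kernels. Let the intensity be at most $u$, let each region cover at most a fraction $v\le 1/2$ of the domain, and let $m\ge2$ and $T\ge m^3\max\{uv,1/(uv)\}$. Then the minimax regret has order
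$$m\sqrt{uvT\,\min\Big\{1,\frac{\log(e/v)}{\min\{m,\log(eK)\}}\Big\}} .$$
For $v=1/2$, matching exact event locations thus takes exponentially many bins in the worst case. For the triangle basis in fixed dimension, $m$ bins suffice.

## 1. Introduction

A sensor that monitors a region need not report where each event took place. It may aggregate events to save bandwidth or to protect privacy. Mutný and Krause (2021) model this by dividing the region into bins and returning one count per bin. For intensities in a reproducing kernel Hilbert space of rank $m$, they bound the regret of an optimistic algorithm by $\tilde{\mathcal O}(m\sqrt T)$, both with one bin and with many. Their Section 6.3 asks how the partition should be chosen and what its exact effect on regret is. It also raises the possibility of searching over all partitions of every region. We study what such a search can achieve.

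As an example, consider a wildlife survey that covers half of a reserve each day and reports sightings for $K$ zones of the surveyor's choice. Suppose the intensity is interpolated from $m$ grid values. Then the first $m$ zones are all useful, and regret falls like $K^{-1/2}$. Suppose instead that the intensity is affine in $m-1$ independent covariates. Then regret falls only like $(\log K)^{-1/2}$, however the zones are drawn. We show that these are the two extremes, and we identify the quantity that places every other finite-rank kernel between them.

## 2. Background

Let $\mathcal D\subset\mathbb R^d$ be compact, with volume normalized to $|\mathcal D|=1$. The kernel is $k(x,y)=\phi(x)^\top\phi(y)$, where $\phi:\mathcal D\to\mathbb R^m$ is bounded, measurable and not almost everywhere zero. The unknown intensity is $\lambda=\theta^\top\phi$ with $0\le\lambda\le u$, where $u$ is known and absorbs the sensing duration. We write $\phi_B=\int_B\phi$ and $\Lambda(B)=\int_B\lambda$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

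### 2.1. Sensing Problem: Capturing Events with $K$ Bins

**Actions and feedback** The learner knows $\phi$, the horizon $T$ and a finite family $\mathcal A$ of measurable regions. In round $t$ it chooses a region $A_t\in\mathcal A$ and a partition $\mathcal B_t$ of $A_t$ into at most $K$ measurable bins. Both choices may be randomized and may depend on the past. It then observes independent counts with laws $\mathrm{Poisson}(\Lambda(B))$, $B\in\mathcal B_t$.

The case $K=1$ is histogram feedback. We write $K=\infty$ when exact locations are observed. Elsewhere $K$ is finite.

**Count-regret** Except in Section 5.3, all regions have the same cost. The count-regret of Mutný and Krause and its minimax value are then
$$R_T=\sum_{t=1}^T\Big(\max_{A\in\mathcal A}\Lambda(A)-\Lambda(A_t)\Big),\qquad R_T^*(\phi,\mathcal A,K)=\inf_{\text{learner}}\ \sup_\lambda\ \mathbb E R_T .$$

**Challenges** There are two obstacles. **1)** A lower bound must cover learners that redraw their bins as data arrive. **2)** An upper bound cannot assume that $K$ bins retain a fixed fraction of the Fisher information. For $\phi(x)=\max\{x,\delta\}^{-1/2}$ on $[0,1]$, every bin has $\phi_B^2/|B|\le4$, while $\int\phi^2=1+\log(1/\delta)$.

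### 2.2. Contributions

**1)** We define a design value $W_K(\phi)$. For $K\ge2$ and kernels whose span contains the constants, it characterizes the asymptotic regret on the hardest action set (Theorem 1). **2)** We determine the worst case over kernels jointly in rank, region volume and number of bins, for horizons above an explicit polynomial threshold (Theorem 2). Neither result has a logarithmic gap. **3)** We evaluate $W_K$ for the triangle basis and for affine models, which have the fastest and slowest possible decay in $K$ (Proposition 1).

## 3. Designs and Algorithmic Protocol

**Designs** For a collection $\mathcal B$ of disjoint sets, let
$$M(\mathcal B)=\sum_{B\in\mathcal B}\frac{\phi_B\phi_B^\top}{|B|},$$
omitting null sets. An *experiment* is a partition of a region into at most $K$ bins. A *design* $\xi$ is a finitely supported distribution on experiments, and its matrix is $\mathbb E_\xi M(\mathcal B)$.

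These matrices form a compact convex set $\mathcal M_K(\mathcal A)$ (Appendix A). By Carathéodory's theorem, each is realized by a design with at most $2m^2$ experiments, and we always use such a design. We abbreviate $\mathcal M_K(\{S\})$ to $\mathcal M_K(S)$ and put
$$\|z\|_{M^{-1}}=\sup\{z^\top\theta:\theta^\top M\theta\le1\}\in[0,\infty],\qquad \sigma_M(x)=\|\phi(x)\|_{M^{-1}},\qquad b=\min\{m,\log(eK)\}.$$

The first lemma addresses the second obstacle by controlling $\sigma_M$ in $L^1$.

**Lemma 1.** *For every finite $\mathcal A$ there is $M_0\in\mathcal M_K(\mathcal A)$ such that:*

*(i) $\sum_{B\in\mathcal B}\|\phi_B\|_{M_0^{-1}}^2/|B|\le m$ for every experiment $\mathcal B$;*

*(ii) if $K\ge2$, then $\int_S\sigma_{M_0}\le5m\sqrt{|S|/b}$ for every measurable subset $S$ of a region.*

**Algorithm protocol** A *sample of size $n>0$* from $\xi$ consists of independent counts $N_{\mathcal B,B}\sim\mathrm{Poisson}(n\xi(\mathcal B)\Lambda(B))$. Call $\mathcal A$ *$G$-estimable* if every nonempty $\mathcal A'\subseteq\mathcal A$ has a design on $\mathcal A'$ and estimators satisfying
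$$\mathbb E\max_{A\in\mathcal A'}|\hat\Lambda(A)-\Lambda(A)|\le G/\sqrt n\qquad\text{for all } n \text{ and }\lambda .$$
Suppose that all regions have volume at most $v$. Let $\epsilon_\ell=2^{-\ell}uv$, and let $\ell^*$ be the largest integer with $\epsilon_{\ell^*}\ge G/\sqrt T$.

> **Algorithm 1** (stopped after $T$ rounds). Start with $\mathcal A'=\mathcal A$. For $\ell=1,\dots,\ell^*$:
>
> 1. Collect $r_\ell=2(\ell^*-\ell)+1$ independent samples of size $n_\ell=(16G/\epsilon_\ell)^2$ from the design for $\mathcal A'$.
> 2. Estimate each $\Lambda(A)$ by the median of its $r_\ell$ estimates.
> 3. Remove the regions whose estimate is more than $2\epsilon_\ell$ below the largest.
>
> Afterwards, sense any remaining region.

**Lemma 2.** *If $\mathcal A$ is $G$-estimable and its regions have volume at most $v$, then Algorithm 1 has $\mathbb ER_T\le CG\sqrt T+16m^2uv$.*

**Organization** Section 4 constructs the estimator. Section 5 states the regret bounds, and Section 6 evaluates them on examples. All proofs are in the appendices.

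## 4. Estimators

We estimate the intensity at each point and then integrate. Fix a design with matrix $M$ and pseudoinverse $M^+$, and a parameter $L\ge1$. Let $\chi(s)=\operatorname{sign}(s)\log(1+|s|+s^2/2)$ be the influence function of Catoni (2012). With $a(x)=\sqrt{nL/u}\,/\sigma_M(x)$, define
$$\hat\lambda(x)=\frac1{a(x)}\sum_{\mathcal B,B}N_{\mathcal B,B}\ \chi\Big(a(x)\frac{\phi(x)^\top M^+\phi_B}{n|B|}\Big),\qquad\hat\Lambda(A)=\int_A\hat\lambda .$$
We set $\hat\lambda(x)=0$ where $\phi(x)=0$.

Let $\mathcal P(\mathcal A)$ be the convex hull of the indicators of the regions. An element $p$ gives the probability $p(x)$ that a random region covers $x$. Define
$$\Psi_L(M,p)=\frac1{\sqrt L}\int_{\{p>0\}}\sigma_M\;p\,\Big(L+\log\frac1p\Big).$$

**Lemma 3.** *If $\sigma_M$ is integrable on $\bigcup\mathcal A$, then*
$$\mathbb E\max_{A\in\mathcal A}|\hat\Lambda(A)-\Lambda(A)|\le2\sqrt{u/n}\,\max_{p\in\mathcal P(\mathcal A)}\Psi_L(M,p).$$

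The number of regions does not enter this bound.

## 5. Regret Analysis

### 5.1. A Characterization for Each Kernel

For measurable $S\subseteq\mathcal D$, define
$$W_K(S)=\inf_{M\in\mathcal M_K(S)}\int_S\|\phi(x)\|_{M^{-1}}\,dx,\qquad W_K(\phi)=\sup_S W_K(S).$$
The value $W_K(S)$ is the smallest integrated standard error on $S$ that $K$-bin experiments inside $S$ can achieve. The supremum accounts for the fact that low regret may confine the learner to $S$. Both quantities depend only on the span of the features.

**Theorem 1.** *Let $2\le K<\infty$.*

*(a) For every finite $\mathcal A$ and every $T$,*
$$R_T^*(\phi,\mathcal A,K)\le C\,W_K(\phi)\sqrt{uT}+16m^2u.$$

*(b) Suppose the span of $\phi$ contains the constants and $W_K(\phi)>16$. Then some finite family $\mathcal A$ of regions of equal volume satisfies*
$$\liminf_{T\to\infty}\ R_T^*(\phi,\mathcal A,K)/\sqrt{uT}\ \ge\ c\,W_K(\phi).$$

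If $\theta_0^\top\phi\equiv1$, then $\theta_0^\top M\theta_0=1$ for all $M\in\mathcal M_K(\mathcal D)$, so $W_K(\phi)\ge1$. For these kernels, the two parts therefore combine to
$$1+\sup_{\mathcal A}\limsup_{T\to\infty}\frac{R_T^*(\phi,\mathcal A,K)}{\sqrt{uT}}\ \asymp\ W_K(\phi).$$

The hard intensities in (b) are vanishing perturbations of the constant $u/2$. They are drawn from a Gaussian prior whose covariance is the inverse of a nearly optimal design matrix. Averaged over this prior, the partitions of an adaptive learner form one more design, which cannot be much better than the optimal one.

### 5.2. The Worst Kernel

**Theorem 2.** *Let $m\ge2$, $0<v\le1/2$, $K\in\{1,2,\dots,\infty\}$ and $T\ge m^3\max\{uv,1/(uv)\}$. Put*
$$\kappa=\min\Big\{1,\ \frac{\log(e/v)}{\min\{m,\log(eK)\}}\Big\}.$$
*Taking the supremum over all $\phi:\mathcal D\to\mathbb R^m$ and all finite families of regions of volume at most $v$,*
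$$\sup_{\phi,\mathcal A}R_T^*(\phi,\mathcal A,K)\ \asymp\ m\sqrt{\kappa\,uvT}.$$
*For the lower bound, one pair $(\phi,\mathcal A)$ serves for all $K$ and $T$. Its regions have volume exactly $v$, and it uses only $\|\phi(x)\|_2\le1$, $\|\theta\|_2\le u$ and $u/4\le\lambda\le3u/4$.*

The hard instances thus satisfy Assumption 1 of Mutný and Krause. The rate has three regimes.

| Number of bins | Worst-case regret |
|---|---|
| $K\le1/v$, or $v\le e^{-m}$ | $m\sqrt{uvT}$ |
| $1/v\le K\le e^m$ | $m\sqrt{uvT\log(e/v)/\log(eK)}$ |
| $K\ge e^m\ge 1/v$ | $\sqrt{m\,uvT\log(e/v)}$ |

Sensing a region already locates its events to about $\log(1/v)$ bits. In the worst case, bins help only when they supply many more bits than that. For $v=1/2$, polynomially many bins improve the $m\sqrt T$ rate by only $\sqrt{\log m}$, and the rate $\sqrt{mT}$ requires $e^{\Omega(m)}$ bins.

### 5.3. Fixed Partitions and Unequal Costs

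**Fixed partitions** Both lower bounds apply to any fixed partition that cuts each region into at most $K$ pieces.

Suppose instead that every region is a union of cells of one finite partition, and that all cell counts in the sensed region are observed. Replacing $\phi$ by its cell averages preserves the law of the counts. In the averaged model, exact locations can be simulated by placing events uniformly within their cells. Hence the upper bound of Theorem 2 for $K=\infty$ applies, however fine the partition is. The lower bound for $K=\infty$ also applies to every such partition of the hard instance. Once the cells resolve the action set, further refinement does not change the worst-case rate.

**Costs** Our lower bounds use regions of equal volume, so they hold for both the uniform and the concave costs of Mutný and Krause. For general time-invariant costs $w>0$, run Algorithm 1 on $\hat\Lambda(A)/w(A)$ with threshold $2\epsilon_\ell/\min w$. The same proof gives our upper bounds multiplied by $\max w/\min w$.

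## 6. Examples

The *triangle basis* on $[0,1]^d$ consists of tensor products of hat functions on a uniform grid with $m\ge2^d$ nodes. The *affine model* is $\phi=(1,X)$, where $X:\mathcal D\to[-1,1]^{m-1}$ maps volume to the uniform distribution and $m\ge2$. Such a map exists on every domain. On the cube it can be the identity, and on $[0,1]$ a Hilbert curve is a continuous choice.

**Proposition 1.** *Let $2\le K'\le K<\infty$.*

*(a) For every $\phi$, we have $W_K(\phi)\le5m/\sqrt b$ and $W_K(\phi)\le W_{K'}(\phi)\le\sqrt{2K/K'}\,W_K(\phi)$.*

*(b) For the triangle basis, $W_K(\phi)$ has order $m/\sqrt{\min\{m,K\}}$, with constants depending only on $d$.*

*(c) For the affine model, $W_K(\phi)\asymp m/\sqrt{\min\{m,\log(eK)\}}$.*

Both spans contain the constants, so Theorem 1 turns these values into regret rates. By (a), no kernel gains more than order $\sqrt K$ over two bins, and none has a larger value than the affine model, up to a constant.

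## 7. Related Work

**Poisson sensing** The model and the refinement problem are due to Mutný and Krause (2021), who later studied posterior sampling with exact locations (2022). Grant et al. (2019) refine a histogram over time for a different, additive cost. We know of no earlier matching bounds on count-regret in terms of the number of bins.

**Quantized observations** The closest lower bounds concern distributed estimation. Barnes et al. (2020) show that the trace of the Fisher information of a $K$-level message is $\mathcal O(\log K)$ for sub-Gaussian scores and $\mathcal O(K)$ for scores of bounded variance. This is the source of the two behaviours in Proposition 1. The lower bound in Theorem 2 adapts their idea, with an Assouad argument as in Acharya et al. (2023). Shamir (2014) gives related bounds for online learning with few bits of feedback. Our additions are the dependence on region volume, a matching regret bound for arbitrary features, and the characterization for each kernel.

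**Linear bandits** The rate $m\sqrt T$ is classical (Dani et al., 2008). Wang (2026) removes its logarithms by allowing later elimination phases to fail more often, in the spirit of Auer and Ortner (2010). Lemma 2 uses the same device. Takemura et al. (2021) treat linear semi-bandits, in which every selected item is observed.

Wagenmaker et al. (2021) bound regret through Gaussian-width designs. Maiti et al. (2026) show that such a width governs non-adaptive identification, but that adaptivity can beat it polynomially. A design value therefore does not automatically give a lower bound for adaptive learners.

**Techniques** Combining designs with Catoni's estimator follows Camilleri et al. (2021). The treatment of the maximizing region in Lemma 3 is a selection-bias argument in the style of Russo and Zou (2016). Lemma 1 combines Kiefer and Wolfowitz (1960) with random hyperplane rounding (Goemans and Williamson, 1995). The shift argument in Appendix C is a two-point analogue of the van Trees inequality (Gill and Levit, 1995). The supremum over subsets in $W_K$ is modelled on hereditary discrepancy.

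## 8. Future Work and Conclusion

**Future work** Our bounds concern the hardest action set, which can be very large, and structured families such as quadtrees may be easier. The algorithm uses arbitrary measurable bins that change between rounds, and we make no claim of computational efficiency. We do not know whether one fixed partition per region attains the same rates. Infinite-rank kernels and one-off costs are not covered.

**Conclusion** For finite-rank kernels and equal costs, the value of $K$ bins on the hardest action set is measured by a design problem over partitions. Over all kernels, the $m\sqrt T$ bound of Mutný and Krause improves by the factor $\sqrt\kappa$ of Theorem 2, and no choice of bins or algorithm improves it further.

## References

J. Acharya, C. Canonne, Z. Sun, H. Tyagi. Unified lower bounds for interactive high-dimensional estimation under information constraints. *NeurIPS*, 2023.

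P. Auer, R. Ortner. UCB revisited. *Periodica Mathematica Hungarica*, 2010.

L. P. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

O. Catoni. Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.

A. Dvoretzky, A. Wald, J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific J. Math.*, 1951.

R. Gill, B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.

M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

J. Grant, A. Boukouvalas, R.-R. Griffiths, D. Leslie, S. Vakili, E. Munoz de Cote. Adaptive sensor placement for continuous spaces. *ICML*, 2019.

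J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Math.*, 1960.

A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

M. Mutný, A. Krause. No-regret algorithms for capturing events in Poisson point processes. *ICML*, 2021.

M. Mutný, A. Krause. Sensing Cox processes via posterior sampling and positive bases. *AISTATS*, 2022.

D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

K. Takemura et al. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.

A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

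K. Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.

## Appendix A. Designs and Estimators

We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951).

**Splitting.** *Let $f:S\to\mathbb R^q$ be integrable for a finite atomless measure. For measurable $p_1,\dots,p_N\ge0$ that sum to one, there is a partition $B_1,\dots,B_N$ of $S$ with $\int_{B_i}f=\int_Sp_if$ for all $i$. The set of tuples $(\int_{B_i}f)_{i\le N}$ arising from partitions is compact.*

We apply it with $f=(1,\phi)$. Since $\phi$ is bounded, $M(\mathcal B)$ is continuous in this tuple. Hence $\mathcal M_K(\mathcal A)$ is compact.

**Merging.** *If $K\ge2$ and $\mathcal B$ consists of at most $K$ disjoint subsets of $S$, then $M(\mathcal B)\preceq2M$ for some $M\in\mathcal M_K(S)$.*

To see this, pad $\mathcal B$ with empty sets to size $K$, and merge a uniformly random member with $S\setminus\bigcup\mathcal B$. Each set remains a bin with probability at least $1-1/K$.

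We also use three elementary inequalities.

- If $\mathbb EY^4\le3(\mathbb EY^2)^2$, then $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$, by Hölder's inequality.
- $\log(ey)\le3\lfloor\log_2y\rfloor$ for $y\ge2$.
- $\mathrm{KL}(\mathrm{Poisson}(\mu)\,\|\,\mathrm{Poisson}(\mu'))\le(\mu-\mu')^2/\mu'$.

### A.1. Proof of Lemma 1

Let $V$ be the span of $\phi_B$ over all bins of all experiments, and let $r=\dim V$. The case $r=0$ is trivial. Let $M_0$ maximize $\log\det(M|_V)$ over $\mathcal M_K(\mathcal A)$. The first-order condition is $\operatorname{tr}(M_0^+M)\le r$ for all $M\in\mathcal M_K(\mathcal A)$, which gives (i).

For $K\ge2$, every measurable subset of a region is a possible bin, so $\phi\in V$ almost everywhere on $\bigcup\mathcal A$. Put $\psi=(M_0^+)^{1/2}\phi$ and $j=\min\{r,\lfloor\log_2K\rfloor\}$. Draw a uniformly random orthonormal system $g_1,\dots,g_j$ in $V$. Partition $S$ into sets $B_s$, $s\in\{\pm1\}^j$, according to the signs of $g_i^\top\psi(x)$.

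Testing $\psi_{B_s}=\int_{B_s}\psi$ against the unit vector $j^{-1/2}\sum_is_ig_i$ gives
$$\frac1{\sqrt j}\int_S\sum_{i=1}^j|g_i^\top\psi|\le\sum_s\|\psi_{B_s}\|_2\le\Big(|S|\sum_s\frac{\|\psi_{B_s}\|_2^2}{|B_s|}\Big)^{1/2}\le\sqrt{2m|S|}.$$
The last step uses merging and (i).

A coordinate of a random unit vector in $V$ has second moment $1/r$ and fourth moment at most $3/r^2$. The left side therefore has expectation at least $\sqrt{j/(3r)}\int_S\sigma_{M_0}$. Since $j/r\ge b/(3m)$, we obtain (ii) with constant $\sqrt{18}<5$. ∎

### A.2. Proof of Lemma 2

If $\ell^*\le0$, then $R_T\le uvT\le2G\sqrt T$. Assume $\ell^*\ge1$.

To collect $r$ samples of size $n$, run each experiment $\lceil rn\xi(\mathcal B)\rceil$ times. Independently assign each event to each sample with probability $n\xi(\mathcal B)/\lceil rn\xi(\mathcal B)\rceil$, discarding it with the remaining probability. By Poisson thinning, the samples are independent and have the required law. This takes at most $rn+2m^2$ rounds.

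Say that phase $\ell$ fails if some median has error above $\epsilon_\ell$. By Markov's inequality, one sample has maximal error above $\epsilon_\ell$ with probability at most $1/16$. Failure requires this for at least half of the samples. Its conditional probability is therefore at most $2^{r_\ell}16^{-r_\ell/2}=2^{-r_\ell}$.

If phases $1,\dots,\ell-1$ succeed, an optimal region remains and all remaining regions have gap at most $4\epsilon_{\ell-1}=8\epsilon_\ell$. This gap bound persists if a later phase fails. Hence
$$\mathbb ER_T\le\sum_{\ell=1}^{\ell^*}8\epsilon_\ell\big(r_\ell n_\ell+2m^2+2^{-r_\ell}T\big)+4\epsilon_{\ell^*}T .$$
Substituting $i=\ell^*-\ell$ bounds this by
$$\frac{CG^2}{\epsilon_{\ell^*}}\sum_{i\ge0}(2i+1)2^{-i}+16m^2uv+C\epsilon_{\ell^*}T\sum_{i\ge0}2^{-i}.$$
Finally, $G/\sqrt T\le\epsilon_{\ell^*}<2G/\sqrt T$. ∎

### A.3. Proof of Lemma 3

Fix $x$ with $0<\sigma_M(x)<\infty$, so that $\phi(x)$ lies in the range of $M$. For each pair $(\mathcal B,B)$, write $f=\phi(x)^\top M^+\phi_B/(n|B|)$ and $\mu=n\xi(\mathcal B)\Lambda(B)$. Then
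$$\sum\mu f=\phi(x)^\top M^+M\theta=\lambda(x),\qquad\sum\mu f^2\le\frac un\,\sigma_M(x)^2 .$$
We have $e^{\pm\chi(s)}\le1\pm s+s^2/2$. The Poisson moment generating function then gives
$$\mathbb E\exp\big(\pm a(x)(\hat\lambda(x)-\lambda(x))\big)\le\exp\Big(\tfrac12a(x)^2\sum\mu f^2\Big)\le e^{L/2}.$$
Thus $Z(x)=a(x)|\hat\lambda(x)-\lambda(x)|$ satisfies $\mathbb Ee^{Z(x)}\le2e^{L/2}$.

Let $A^\circ$ be a region with the largest error, and let $p(x)=\mathbb P(x\in A^\circ)$. Then $p\in\mathcal P(\mathcal A)$. Jensen's inequality, conditional on $x\in A^\circ$, gives
$$\mathbb E\big[Z(x)\mathbf 1\{x\in A^\circ\}\big]\le p(x)\log\frac{2e^{L/2}}{p(x)}\le2p(x)\Big(L+\log\frac1{p(x)}\Big).$$
Multiply by $1/a(x)=\sigma_M(x)\sqrt{u/(nL)}$ and integrate over $x$. ∎

## Appendix B. Upper Bounds

### B.1. Proof of Theorem 1(a)

Fix $\mathcal A'\subseteq\mathcal A$ and its matrix $M_0$ from Lemma 1. By Lemmas 2 and 3, it suffices to show
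$$\min_{M}\max_{p\in\mathcal P(\mathcal A')}\Psi_1(M,p)\le CW_K(\phi),$$
where $M$ ranges over $\frac12M_0+\frac12\mathcal M_K(\mathcal A')$.

On these compact convex sets, $\Psi_1$ is finite, continuous and concave in $p$. It is convex in $M$, because $\|z\|_{M^{-1}}^{-2}=\min\{\theta^\top M\theta:z^\top\theta=1\}$ is concave and $t\mapsto t^{-1/2}$ is convex and decreasing. By the minimax theorem, we may choose $M$ after $p$.

Let $p=\mathbb E\mathbf 1_A$ for a random region $A\in\mathcal A'$, and let $S_j=\{2^{-j-1}<p\le2^{-j}\}$ for $j\ge0$. Only finitely many $S_j$ are nonempty. For these, choose $M_j\in\mathcal M_K(S_j)$ with $\int_{S_j}\sigma_{M_j}\le2W_K(\phi)$.

We now simulate $M_j$ with the available regions. Let $\mathcal B$ be a partition of $S_j$ into at most $K$ bins. For each $B\in\mathcal B$ and each region $A$, splitting gives $B_A\subseteq A\cap B$ with
$$(|B_A|,\phi_{B_A})=\int_{A\cap B}\frac{2^{-j-1}}{p}\,(1,\phi).$$
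Its expectation over $A$ is $2^{-j-1}(|B|,\phi_B)$. By Cauchy–Schwarz,
$$\mathbb E\,\frac{\phi_{B_A}\phi_{B_A}^\top}{|B_A|}\succeq2^{-j-1}\frac{\phi_B\phi_B^\top}{|B|}.$$
Sum over $B$, apply merging in each $A$, and average over the design of $M_j$. This gives $M_j'\in\mathcal M_K(\mathcal A')$ with $M_j'\succeq2^{-j-2}M_j$.

Mix the $M_j'$ with weights $1/(2(j+1)(j+2))$ and put the remaining weight on $M_0$. The resulting $M$ is admissible. On $S_j$ we have $p(1+\log(1/p))\le2^{-j}(j+2)$, so
$$\Psi_1(M,p)\le2W_K(\phi)\sum_{j\ge0}2^{-j}(j+2)\sqrt{2^{j+3}(j+1)(j+2)}\le CW_K(\phi).\qquad∎$$

### B.2. Upper Bound in Theorem 2

Exact locations determine the counts in any bins, so the case $K=\infty$ follows from $K=\lceil e^m\rceil$. For finite $K$, use the design $M_0$ of Lemma 1 on each subfamily. We give two estimators.

*Least squares.* Let $\hat\theta=M_0^+\sum N_{\mathcal B,B}\,\phi_B/(n|B|)$. Then $\phi_A^\top\hat\theta$ is unbiased for $\Lambda(A)$. Lemma 1(i) gives
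$$\mathbb E\,(\hat\theta-\mathbb E\hat\theta)^\top M_0(\hat\theta-\mathbb E\hat\theta)\le um/n,\qquad\|\phi_A\|_{M_0^{-1}}^2\le mv.$$
By Cauchy–Schwarz, we may take $G=m\sqrt{uv}$. This covers $\kappa=1$, and in particular $K=1$.

*The pointwise estimator.* Let $K\ge2$, $L=\log(e/v)$, $H=5m/\sqrt b$ and $p=\mathbb E\mathbf 1_A$. Lemma 1(ii) gives $\int\sigma_{M_0}p\le H\sqrt v$. Moreover,
$$\mathbb E\,|A\cap\{p<e^{-s}\}|=\int_{\{p<e^{-s}\}}p\le\min\{v,e^{-s}\}.$$
Applying Lemma 1(ii) to these subsets, and then Jensen's inequality,
$$\int\sigma_{M_0}\,p\log\frac1p=\int_0^\infty\mathbb E\int_{A\cap\{p<e^{-s}\}}\sigma_{M_0}\,dx\,ds\le H\int_0^\infty\sqrt{\min\{v,e^{-s}\}}\,ds=H\sqrt v\,(L+1).$$
Thus $\Psi_L(M_0,p)\le3H\sqrt{vL}$, and Lemma 3 allows $G=30m\sqrt{uvL/b}$.

Using the better estimator, Lemma 2 gives $R_T^*\le Cm\sqrt{\kappa uvT}+16m^2uv$. The second term is absorbed because $\kappa\ge1/m$ and $T\ge m^3uv$. ∎

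## Appendix C. Proof of Theorem 1(b)

Choose $S$ with $W:=W_K(S)\ge W_K(\phi)/2>8$. By Lemma 1, $W$ is finite. We work in $V=\operatorname{span}\{\phi_B:B\subseteq S\}$.

Choose $M_1\in\mathcal M_K(S)$ with $\int_S\sigma_{M_1}\le2W$. It is invertible on $V$. Put
$$M_*=\tfrac12M_1+\tfrac12\,\phi_S\phi_S^\top/|S|\in\mathcal M_K(S).$$
Then $\int_S\sigma_{M_*}\le2\sqrt2\,W$ and $\|\phi_S\|_{M_*^{-1}}\le\sqrt2$.

**The regions.** Partition $S$ into cells $S_1,\dots,S_N$ of positive volume such that the cell averages $\tilde\phi$ satisfy $\int_S\|\phi-\tilde\phi\|_{M_*^{-1}}\le1/2$.

Apply splitting with the $2N$ weights $\frac12\mathbf 1_{S_i}$ and $|S_i|/(2|S|)$. This partitions $S$ into sets $C_i^+,C_i^-$, each of volume $|S_i|/2$, with
$$d_i:=\phi_{C_i^+}-\phi_{C_i^-}=\frac12\int_{S_i}\Big(\tilde\phi-\frac{\phi_S}{|S|}\Big).$$
Let $\mathcal A$ consist of the regions $A_\tau=\bigcup_iC_i^{\tau_i}$ for $\tau\in\{\pm\}^N$. All have volume $|S|/2$. Under $\lambda=u/2+\vartheta^\top\phi$, the gap of $A_\tau$ is
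$$\sum_i|d_i^\top\vartheta|\,\mathbf 1\{\tau_id_i^\top\vartheta<0\}.\tag{1}$$
For every $J\succeq M_*$ on $V$, the triangle inequality gives
$$\Big|\,2\sum_i\|d_i\|_{J^{-1}}-\int_S\sigma_J\Big|\le\tfrac12+\sqrt2\le2.\tag{2}$$

**The prior.** Draw $z\sim\mathcal N(0,M_*^{-1})$ on $V$. Set $\lambda_z=u/2+\sqrt{u/T}\,z^\top\phi$ if $\|z\|_2\le T^{1/4}$, and $\lambda_z=u/2$ otherwise. For large $T$, each $\lambda_z$ belongs to the model and takes values in $[u/4,3u/4]$. All $o(1)$ terms below are as $T\to\infty$ and are uniform over learners.

Fix a learner. Let $P$ be the joint law of $z$, the history, and an independent uniform round $t\le T$. Write $A_t=A_\tau$, and let $\bar M=\mathbb E_PM(\mathcal B_t)$.

By compactness and merging, $\bar M\preceq2M'$ for some $M'\in\mathcal M_K(S)$. So $J=M_*+\bar M$ is dominated by three times an element of $\mathcal M_K(S)$. It follows that $\int_S\sigma_J\ge W/\sqrt3$.

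Put $s_i=\|d_i\|_{M_*^{-1}}$ and $a_i=\|d_i\|_{J^{-1}}\le s_i$, ignoring indices with $d_i=0$. By (2) and $W>8$,
$$\sum_ia_i\ge W/8,\qquad\sum_is_i\le2W.\tag{3}$$

**Shifting the prior.** For $h\in V$ with $h^\top M_*h\le1$, let $Q_h$ be the law of $(z-h,\text{history},t)$ under $P$. Let $P_z$ denote the law of the history under $\lambda_z$. The chain rule gives
$$\mathrm{KL}(P\|Q_h)=\tfrac12h^\top M_*h+\mathbb E_z\,\mathrm{KL}(P_z\|P_{z+h}).$$
If $z$ and $z+h$ both have norm at most $T^{1/4}$, a round with partition $\mathcal B$ contributes at most $4h^\top M(\mathcal B)h/T$ to the last divergence. Otherwise the whole divergence is at most $uT$, and this case has probability $o(1/T)$. Therefore
$$\mathrm{KL}(P\|Q_h)\le4h^\top Jh+o(1).\tag{4}$$

**One coordinate.** Fix $i$ and let $y_i=d_i^\top z\sim\mathcal N(0,s_i^2)$. Set
$$\delta=\frac{a_i^2}{720\,s_i},\qquad h=-\frac{3\delta}{a_i^2}J^{-1}d_i .$$
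Then $d_i^\top h=-3\delta$ and $h^\top M_*h\le h^\top Jh=9\delta^2/a_i^2\le1$. By (4),
$$\mathrm{KL}(P\|Q_h)\le\frac{\delta}{20s_i}+o(1).$$

Let $F=\{y_i\in[\delta,2\delta],\ \tau_i=+\}$. By the choice of $h$,
$$Q_h(F)=P(y_i\in[-2\delta,-\delta],\ \tau_i=+).$$
The Hellinger bound $(\sqrt{P(F)}-\sqrt{Q_h(F)})^2\le\mathrm{KL}(P\|Q_h)$ implies $Q_h(F)\ge P(F)/2-\mathrm{KL}(P\|Q_h)$. Also $q:=P(y_i\in[\delta,2\delta])\ge\delta/(5s_i)$, because $2\delta\le s_i$. Since $P(F)\le q$,
$$P(|y_i|\ge\delta,\ \tau_iy_i<0)\ge q-P(F)+Q_h(F)\ge\frac q2-\mathrm{KL}(P\|Q_h)\ge\frac{\delta}{20s_i}-o(1).$$
Hence $\mathbb E\big[|y_i|\mathbf 1\{\tau_iy_i<0\}\big]\ge c\,a_i^4/s_i^3-o(1)$.

**Summing.** Restricting to $\|z\|_2\le T^{1/4}$ changes these expectations by $o(1)$. By (1), Hölder's inequality and (3),
$$\frac{\mathbb ER_T}{\sqrt{uT}}\ge c\sum_i\frac{a_i^4}{s_i^3}-o(1)\ge c\,\frac{(\sum_ia_i)^4}{(\sum_is_i)^3}-o(1)\ge c'W-o(1).$$
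The minimax regret is at least the smallest Bayes regret. ∎

## Appendix D. Lower Bound in Theorem 2

Put $\nu=m-1$ and take $X$ as in Section 6. Let $\phi=(1,X/\sqrt\nu)/\sqrt2$. For $s\in\{\pm1\}^\nu$, let
$$\lambda_s=\frac u2(1+\varepsilon\,s^\top X).$$
If $\varepsilon\le1/(2\nu)$, these intensities satisfy the norm and range conditions of the theorem.

**The regions.** Let $q=\min\{\nu,\lfloor\log_2(1/v)\rfloor\}$. Divide the coordinates into $q$ nonempty blocks of size at most $2\nu/q$. For $\tau\in\{\pm1\}^\nu$, let $C_\tau$ be the set on which $\sum_{j\in I}\tau_jX_j\ge0$ for every block $I$. Its volume is $2^{-q}\ge v$.

For $j\in I$, symmetry shows that the mean of $\tau_jX_j$ on $C_\tau$ is
$$\rho_j=\frac1{|I|}\int\Big|\sum_{i\in I}X_i\Big|\ge\frac1{3\sqrt{|I|}}\ge\frac15\sqrt{\frac q\nu},$$
where the first inequality uses the fourth-moment bound of Appendix A. By splitting, choose $A_\tau\subseteq C_\tau$ of volume $v$ with the same mean of $X$. Under $\lambda_s$, the gap of $A_\tau$ is $uv\varepsilon\sum_{j:\tau_j\ne s_j}\rho_j$.

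**Information per round.** Let $\bar X_B$ be the mean of $X$ on a set $B$ of positive volume. Jensen's inequality and Hoeffding's lemma give $e^{y^\top\bar X_B}\le e^{\|y\|_2^2/2}/|B|$ for every $y$. Taking $y=\bar X_B$ yields $\|\bar X_B\|_2^2\le2\log(1/|B|)$. Also $\|\bar X_B\|_2^2\le\nu$. By concavity of the logarithm, every partition of a set of volume $v$ into at most $K$ bins satisfies
$$\sum_B|B|\,\|\bar X_B\|_2^2\le v\,\mathcal I,\qquad\mathcal I:=\min\{\nu,\,2\log(K/v)\}.\tag{5}$$

Let $s^{(j)}$ be $s$ with coordinate $j$ flipped, and let $P_s$ be the law of the history. The flip changes the mean count in $B$ by $u\varepsilon|B|\,|(\bar X_B)_j|$, and both means are at least $u|B|/4$. The chain rule and (5) give
$$\sum_{j=1}^\nu\mathrm{KL}(P_s\|P_{s^{(j)}})\le4u\varepsilon^2v\,\mathcal I\,T.$$
For exact locations, this holds with $\mathcal I=\nu$, because one round contributes at most $\int_{A_t}(\lambda_s-\lambda_{s^{(j)}})^2/\lambda_{s^{(j)}}$ for each $j$.

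**Regret.** Choose $\varepsilon^2=\nu/(8uv\,\mathcal IT)$. Since $\mathcal I\ge1$ and $uvT\ge m^3$, we have $\varepsilon\le1/(2\nu)$.

By Pinsker's and Jensen's inequalities, the total variation distance between $P_s$ and $P_{s^{(j)}}$ averages at most $1/2$ over uniform $s$ and $j$. In every round, the chosen $\tau$ therefore differs from a uniform $s$ in at least $\nu/4$ coordinates in expectation. Hence
$$R_T^*\ge Tuv\varepsilon\cdot\frac\nu4\cdot\frac15\sqrt{\frac q\nu}=\frac\nu{20}\sqrt{\frac{q\,uvT}{8\,\mathcal I}}.$$
Put $L'=\min\{m,\log(e/v)\}$. Then $q\ge L'/3$ and $\mathcal I\le2(L'+b)$, so $q/\mathcal I\ge\frac1{12}\min\{1,L'/b\}=\kappa/12$. Together with $\nu\ge m/2$, this proves the bound. ∎

## Appendix E. Proof of Proposition 1

**(a)** The first bound is Lemma 1(ii) with $\mathcal A=\{S\}$. Monotonicity in $K$ is immediate. For the last bound, pad a partition to $K$ bins, keep $K'$ of them at random, and apply merging. This retains at least a fraction $K'/(2K)$ of its matrix.

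**(b)** The grid has $Q$ cubes, where $2^{-d}m\le Q\le m$.

For the upper bound, let $S_1,\dots,S_Q$ be the intersections of $S$ with the cubes. On each, the features span at most $2^d$ dimensions. Lemma 1 gives $M_i\in\mathcal M_2(S_i)$ with $\int_{S_i}\sigma_{M_i}\le5\cdot2^d\sqrt{|S_i|}$.

Run these designs simultaneously on $r=\min\{Q,\lfloor K/2\rfloor\}$ cubes chosen at random. Merging gives $M\in\mathcal M_K(S)$ with $M\succeq\frac r{2Q}\sum_iM_i$. Since $\sum_i\sqrt{|S_i|}\le\sqrt Q$,
$$W_K(S)\le5\cdot2^d\,Q\sqrt{2/r},$$
which has the stated order.

For the lower bound, take $S=\mathcal D$. The hat functions are nonnegative, sum to one, and have integrals at most $1/Q$. Therefore
$$\operatorname{tr}M(\mathcal B)\le\sum_B\min\{1/Q,|B|\}\le2^d\min\{K,m\}/m .$$
For each node $j$, choose an adjacent cube. On it, a rescaled tensor product of $t\mapsto4-6t$ gives a function $\zeta_j$ with $|\zeta_j|\le4^dQ$ and $\int\zeta_j\phi=e_j$, the $j$th unit vector. Each cube is chosen at most $2^d$ times. For any $M\in\mathcal M_K(\mathcal D)$, it follows that
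$$8^dQ\int\sigma_M\ge\sum_j\|e_j\|_{M^{-1}}\ge\sum_jM_{jj}^{-1/2}\ge m\Big(\frac m{\operatorname{tr}M}\Big)^{1/2}.$$
Inserting the trace bound and $Q\le m$ proves the claim.

**(c)** The upper bound is (a). For the lower bound, let $M'$ be the block of $M\in\mathcal M_K(\mathcal D)$ corresponding to $X$. Inequality (5) with $v=1$ gives $\operatorname{tr}M'\le2b$.

Testing with $\theta=(0,X(x))$ gives $\sigma_M\ge\|X\|_2^2/(X^\top M'X)^{1/2}$. By Cauchy–Schwarz and Jensen's inequality,
$$\int\sigma_M\ge\frac{\big(\int\|X\|_2\big)^2}{\int(X^\top M'X)^{1/2}}\ge\frac{(m-1)/4}{\sqrt{2b/3}}.\qquad∎$$
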